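# WHEN ANYTIME TRAINING SUCCEEDS: AN ENERGY LAW AND LOSS SCALING LAWS FOR ONLINE LEARNING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ORA sets the learning rate of a schedule-free optimizer from the size of its pending update. In experiments its loss keeps falling and follows a law $b+A/\sqrt T$, but its existing guarantee is local and deterministic. We show that the pending update stores energy: with a suitable gradient evaluation point, the loss plus a multiple of the learning rate is a supermartingale **on every Lipschitz loss, convex or not**. ORA can still stall, and we repair this with one extra scalar. With ORA's default averaging and momentum, the resulting rule ORA+ attains the optimal exponents on stochastic convex problems, from $T^{-1/2}$ to $T^{-1}$, without knowing the growth of the loss. With faster averaging, it **obeys the bound $b+\tilde O(A/\sqrt T)$ on nonconvex losses** that admit a bounded Lipschitz descent field. If pending updates are also forgotten on a fixed pattern, a single run meets the bounds of all such fields at every horizon. For convex losses of smooth nonlinear models with full-rank Jacobian, this gives sample complexity $\tilde O(\epsilon^{-2})$, improving on the general $\tilde O(\epsilon^{-3})$ bound under hidden convexity.

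## 1 INTRODUCTION

Schedule-free (SF) methods remove the training horizon from the optimizer (Defazio et al., 2024), yet their best fixed learning rate still depends on it. Anonymous (2027) address this with ORA, which limits each new update to $\sqrt{c_t}$ times the norm of the pending update. They observe that ORA does not deteriorate with continued training, forgets its peak learning rate, and follows the scaling law $b+A/\sqrt T$ known from tuned schedules (Bu et al., 2026). Their theorem concerns exact gradients in an aligned subspace of a two-layer linear model, so it explains none of these observations under noise.

We prove counterparts of all three for general stochastic objectives. The starting point is that ORA's square-root scale makes the learning rate a kinetic energy. Up to damping and noise, the learning rate rises when the loss falls, and an increase in loss must be paid for out of it. Further training can therefore raise the expected loss by at most $9G^2\eta_t$, where $G^2$ bounds the second moment of the gradients (Theorem 1).

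Stability does not imply progress, and ORA can stall even in one dimension. We add a scalar memory of recent update sizes and call the result **ORA+**. On convex losses, ORA+ adapts to the unknown distance and growth exponent (Theorem 2). On nonconvex losses, it competes with Lipschitz vector fields that lead downhill (Theorems 3 and 4). All bounds hold for the current output iterate and are independent of the dimension and of the sharpness of the loss. The methods use no loss values, target loss, or horizon.

**Scope.** We analyze unbiased gradient directions with known $G$ and no cap on the learning rate. The nonconvex results evaluate the gradient on the last step of the output iterate, which corresponds to $\beta\approx1$. We do not analyze Muon or AdamW directions.

**Relation to prior work.** For SF with a fixed learning rate, Chae & Kim (2026) use a Lyapunov function quadratic in the pending update to prove stationarity of the gradient evaluation points. Our energy is linear in the size of the pending update and resembles the wealth in coin betting (Orabona & Pál, 2016). Sampling the gradient on a segment comes from Zhang et al. (2020) and Cutkosky et al. (2023), and Ahn et al. (2025) connect it to SF. The exponents in Theorem 2 are known for other adaptive methods (Juditsky & Nesterov, 2014). Cutkosky & Orabona (2018) adapt to strong convexity by adding a parameter-free learner to a running average, a structure close to ORA's. Our proofs borrow logarithmic growth accounting from DoG (Ivgi et al., 2023) and position–momentum cross terms from hypocoercivity (Villani, 2009).

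Our field condition extends quasar-convexity (Hinder et al., 2020). It is related to the aiming condition (Liu et al., 2023) and to vector-field deviations in games (Ahunbay, 2024). Under hidden convexity, Fatkhullin et al. (2024) obtain $\tilde O(\epsilon^{-3})$, allowing constraints and nonsmooth reparameterizations, which we do not treat. The exponent $2$ is known for Hessian-compatible reparameterizations (Barakat et al., 2026) and for smooth, locally near-affine problems (Tyurin et al., 2026). Corollary 1 needs neither restriction. To our knowledge, its rate is new even for tuned methods.

## 2 From ORA to ORA+

Let $f:\mathbb R^d\to\mathbb R$ be continuously differentiable, with $f_*=\inf f>-\infty$ and $\|\nabla f\|\le G$. At step $t$, the optimizer queries $Y_t$ and receives $D_t$ with

$$\mathbb E[D_t\mid\text{past},Y_t]=\nabla f(Y_t),\qquad \mathbb E[\|D_t\|^2\mid\text{past},Y_t]\le G^2.\tag{1}$$

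We write $\mathbb E_t$ for conditioning on everything before $Y_t$ is drawn, and $\bar D_t=\mathbb E_tD_t$. From a deterministic initial state, with $S_t=-\eta_tD_t$, the output iterate and the pending update follow

$$X_{t+1}=X_t+c_t(P_t+S_t),\qquad P_{t+1}=(1-c_t)(P_t+S_t).\tag{2}$$

The weights $(c_t)_{t\ge0}$ are either a constant $c\le1/4$, or $c_t=a/(t+t_1)$ with $a\ge1$ and $t_1\ge4a$. Up to an index shift, $a=1$ is ORA's default after warmup.

Let $k_t=c_{t-1}/(1-c_{t-1})$ and $X_t^-=X_t-k_tP_t$, so that $X_{t+1}^-=X_t$. We consider two settings:

- **(C)** $f$ is convex and $Y_t=X_t+\alpha P_t$, where $\alpha=1-\beta\in[0,1]$. This is the usual SF point.
- **(N)** $f$ is arbitrary and $Y_t$ is uniform on the segment $[X_t^-,X_t]$.

With its default constant $K=1$ and with $G$ in place of $\|D_t\|$, the uncapped ORA rule is

$$\eta_t=\sqrt{c_t}\,R_t/G,\qquad R_t=\|P_t\|.\tag{3}$$

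**Proposition 1.** *Let $d=1$, $f(x)=\sqrt{1+x^2}$, $X_1>0$, and $P_1\ge0$. Any rule with $|S_t|\le\sqrt{c_t}|P_t|$ has $f(X_t)\ge f(X_1)$ for all $t$.*

Indeed, $P_t+S_t$ cannot change sign, so $X_t$ never turns around. ORA+ removes this obstruction by keeping a scalar $m_t>0$:

$$\boxed{\ \eta_t=\frac{\sqrt{c_t}\,R_t}{G},\qquad R_t^2=\frac{\|P_t\|^2+m_t^2}{2},\qquad m_{t+1}^2=(1-c_t)^2\big(m_t^2+\eta_t^2G^2\big).\ }\tag{4}$$

Here $m_t$ is the norm the pending update would have if the updates were mutually orthogonal with lengths $\eta_tG$. Equivalently, ORA+ is ORA on a model with extra inactive parameters that receive orthogonal noise.

## 3 An Energy Law for Anytime Training

Set $\nu=1$ for ORA and $\nu=2$ for ORA+. Define

$$E_t=f(X_t^-)+W_tR_t,\qquad W_t=\frac{\nu Gk_t}{(1-c_t)\sqrt{c_t}},\qquad H_t=E_t-f_*.\tag{5}$$

For small $c_t$, we have $W_tR_t\approx\nu G^2\eta_t$.

**Theorem 1** (Energy law). *For ORA and ORA+, in either setting, $H_t$ and $H_t^2$ are nonnegative supermartingales, and*

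$$\mathbb E_tE_{t+1}\le E_t-\tfrac12c_tW_tR_t.\tag{6}$$

*Consequently,*

$$\mathbb E_tf(X_T)\le f(X_t)+9G^2\eta_t\qquad\text{for all }T\ge t.\tag{7}$$

The proof is in Appendix A. The error in (7) does not accumulate with $T$.

**An implicit Polyak step.** The following reading is heuristic and is not used in any proof. For ORA with $c_t\approx1/t$, treat (6) as an equality and also count the decrease of $W_t$. Then $f+G^2\eta$ loses $G^2\eta/t$ per step, so $G^2\eta_T$ is the average past loss minus the current loss. On a curve $b+A/\sqrt T$, this gives $\eta_T=(f(X_T)-b)/G^2$, the Polyak step for the unknown limit $b$.

## 4 When Online Learning Rates Succeed

Below, $C$ denotes a sufficiently large absolute constant that may change between occurrences.

### 4.1 Convex Losses with Default Hyperparameters

Let $x_*$ minimize $f$. Suppose that for some $A,\mu_0>0$ and $p\in[1,2]$,

$$\mu\|x-x_*\|\le f(x)-f_*+A\mu^p\qquad\text{for all }x\text{ and all }0<\mu\le\mu_0.\tag{8}$$

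Every convex loss with a nonempty bounded set of minimizers satisfies (8) with $p=1$. If $\{f\le f_*+\delta\}$ lies within distance $A$ of $x_*$, take $\mu_0=\delta/A$. Local growth of order $\|x-x_*\|^q$ with $q\ge2$ gives $p=q/(q-1)$.

**Theorem 2** (Convex scaling law). *Run ORA+ in setting (C) with $c_t=1/(t+t_1)$ and $\beta\in[3/4,1)$, from any initial state. Under (8),*

$$\mathbb Ef(X_T)-f_*\le C_\beta A\Big(\frac{G\log^{3/2}T}{\sqrt T}\Big)^p+O\Big(\frac{\log^5T}{T}\Big).\tag{9}$$

*Here $C_\beta$ depends only on $\beta$. The remainder also depends on $t_1,G,\mu_0$, and the initial state, but not on $d$.*

Thus one rule gives $\tilde O(T^{-1/2})$ on convex losses and $\tilde O(T^{-1})$ under quadratic growth. Both exponents are minimax optimal (Agarwal et al., 2012). The initial learning rate enters only the remainder. The proof is in Appendix B.

### 4.2 Nonconvex Losses

Fix a closed region $U\subseteq\mathbb R^d$, used only in the analysis. For $\Lambda\ge1$ and $\mu>0$, let $b_\Lambda(\mu)$ be the infimum of all $b\ge f_*$ for which some $\Lambda$-Lipschitz field $v:U\to\mathbb R^d$ satisfies

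$$\langle\nabla f(x),v(x)\rangle\ge f(x)-b+\mu\|v(x)\|\qquad\text{for all }x\in U.\tag{10}$$

The flow of $-v$ lowers the loss toward $b$, with a margin that absorbs gradient errors of size $\mu$. It may follow a curved valley, and $v$ need not be a gradient. In particular, if $v$ is $\Lambda$-Lipschitz with $\langle\nabla f,v\rangle\ge f-b$ and $\|v\|\le A$, then $b_\Lambda(\mu)\le b+A\mu$.

Let $\mathcal A_T$ be the event that $[X_{t-1},X_t]\subseteq U$ for all $\sqrt T\le t\le T$, and write

$$\mathcal E_T=\mathbb E\big[(f(X_T)-f_*)\mathbf 1_{\mathcal A_T}\big].$$

For $U=\mathbb R^d$, this is the expected excess loss.

**Theorem 3** (Nonconvex scaling law). *Suppose $b_\Lambda(\mu)\le b+A\mu^p$ for $0<\mu\le\mu_0$, where $b\ge f_*$, $A>0$, and $p\in[1,2]$. Run ORA+ in setting (N) with $c_t=a/(t+4a)$ and $a\ge C\Lambda$. For all $T$ above a threshold depending only on $a$, $G/\mu_0$, and $H_1/(Gm_1)$,*

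$$f_*+\mathcal E_T\le b+CA\Big(\frac{a^2G\log^{3/2}T}{\sqrt T}\Big)^p+\frac{CH_1}{T^2}.\tag{11}$$

The method does not know $b,A,p,U$, or $v$. Since $b_\Lambda(\mu)$ is at least the loss of every critical point in $U$, the theorem makes no claim about escaping such points.

**Why the loss falls.** A gradient that stays aligned with $v$ pushes $\langle P_t,v(X_t)\rangle/m_t$ steadily in one direction. This forces $m_t$ to grow exponentially until the iterate moves fast enough for the field to turn. By (6), a large $m_t$ dissipates energy. Appendix C shows that a fraction of order $1/\Lambda$ of the gap to $b$ is dissipated in each averaging window.

### 4.3 Forgetting Pending Updates

Theorem 3 requires an upper bound on $\Lambda$. Forgetting removes this requirement. We divide training into windows of varying lengths, in the spirit of universal restart schedules (Luby et al., 1993).

**Algorithm 1** ORA+ with forgetting

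**Require:** $X_1$, $G$, and any seed $r>0$

1. For each round $j=1,2,\ldots$ and each $i=1,\ldots,j$, run $2^{j-i}$ consecutive windows of length $2^{i+1}$.
2. At the first step $s$ of a window, keep $X_s$ and set $P_s=0$, $m_s=r/s^5$.
3. Within the window, apply (2) and (4) in setting (N) with the constant weight $c=2^{-i-1}$.

**Theorem 4** (Lower envelope of scaling laws). *Let $\Delta=f(X_1)-f_*+Gr$ and $L=\log(T\Delta/(Gr))$. For every $f$ as in Section 2, every closed $U$, and every $T\ge2$, Algorithm 1 satisfies*

$$\boxed{\ f_*+\mathcal E_T\le\inf_{\Lambda\ge1}\,b_\Lambda\Big(CGL^{5/2}\sqrt{\Lambda/T}\Big)+\frac{C\Delta}{T^2}.\ }\tag{12}$$

A loss may admit many laws $b+A/\sqrt T$, with a lower $b$ requiring a larger $A$ or a more curved field. One run meets all of them. In this sense, the tradeoff between short and long horizons needs no tuning.

### 4.4 Convex Losses of Nonlinear Models

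Let $f=\phi\circ\Phi$, where $\phi$ is convex and continuously differentiable, and the model $\Phi:\mathbb R^d\to\mathbb R^k$ has a $B$-Lipschitz Jacobian $J$. The optimizer sees only the stochastic gradients (1).

**Corollary 1.** *Let $\phi(y_*)=f_*$. Suppose that $JJ^\top\succeq\gamma^2I$ and $\|\Phi-y_*\|\le\varrho$ on $U=\{f\le f_*+40\Delta\}$, and set $\Lambda=1+3B\varrho/\gamma^2$. For each $T\ge2$, with probability at least $0.9$, Algorithm 1 satisfies*

$$f(X_T)-f_*\le CL^{5/2}\,\frac{G\varrho}{\gamma}\sqrt{\frac\Lambda T}+\frac{C\Delta}{T^2}.$$

*If $\phi$ is $\lambda$-strongly convex within distance $\varrho$ of $y_*$, the first term can be replaced by $CL^5\Lambda G^2/(\lambda\gamma^2T)$.*

The model may be overparameterized, with a curved set of minimizers. The exponents of $T$ are optimal because the class contains convex problems.

## 5 Conclusion

Tying the learning rate to the pending update creates an energy that controls the expected loss at all later times. With one scalar of memory, the dissipation of this energy yields scaling laws on convex and nonconvex losses. Two questions remain open: whether an analogous energy exists for orthogonalized updates, and whether the nonconvex law holds for fixed $\beta<1$.

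## A The Energy Law

In calculations within a single step, we drop the index $t$.

### A.1 Proof of Theorem 1

For our weights, $W_t$ is nonincreasing, because $c_t$ and $c_{t-1}/\sqrt{c_t}$ are. Since $c_t\le1/4$ and $1\le c_{t-1}/c_t\le5/4$,

$$\nu G\sqrt c\le W\le\tfrac{20}9\nu G\sqrt c,\qquad G\|X-X^-\|=Gk\|P\|\le WR.\tag{13}$$

Hence every $y\in[X^-,X]$ satisfies

$$f(y)\le E\le f(y)+2WR\le f(y)+9G^2\eta.\tag{14}$$

Define $\sigma=\langle\bar D,P\rangle-(f(X)-f(X^-))/k$. In setting (N), $\sigma=0$ by the fundamental theorem of calculus. In setting (C), $\sigma\ge0$ by convexity, since $X^-,X,Y$ lie in this order on a line with direction $P$.

Both rules give

$$R_{t+1}^2=(1-c)^2\big(R^2-\tfrac2\nu\eta\langle D,P\rangle+\zeta\big),\qquad\mathbb E_t\zeta\le\eta^2G^2=cR^2.$$

The case $R=0$ is trivial. Otherwise, $\sqrt{R^2+x}\le R+x/(2R)$ yields

$$\mathbb E_tR_{t+1}\le\Big(1-\frac c2\Big)R-\frac{(1-c)\sqrt c}{\nu G}\langle\bar D,P\rangle.$$

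Multiplying by $W\ge W_{t+1}$ and adding $f(X)$ gives

$$\mathbb E_tE_{t+1}\le E-\tfrac12cWR-k\sigma.\tag{15}$$

This proves (6), and (7) follows from (14).

Since $R_{t+1}$ is a $(1-c)$-Lipschitz function of $S$,

$$\operatorname{Var}_t(E_{t+1})\le c(1-c)^2W^2R^2.\tag{16}$$

Using $0\le\mathbb E_tH_{t+1}\le H-cWR/2$ and $WR\le H$, we obtain

$$\mathbb E_tH_{t+1}^2\le H^2+cW^2R^2\big(-1+c/4+(1-c)^2\big)\le H^2.\qquad\square$$

### A.2 Bounds on the Memory

From now on we consider ORA+. Define

$$\tilde m=\sqrt{m^2+cR^2},\qquad w=R/\tilde m,\qquad\ell=\log(\tilde m/m),\qquad Q=cR^2/\tilde m.$$

These are known before step $t$, and $m_{t+1}=(1-c)\tilde m$. From $m,\|P\|\le\sqrt2R$ and $c\le1/4$,

$$\tfrac23\le w\le c^{-1/2},\qquad cw^2=1-e^{-2\ell}\le2\ell,\qquad\|P\|\le\sqrt2\,w\tilde m,\qquad\mathbb E_t\|P+S\|^2\le4R^2.\tag{17}$$

In particular, $c\le C\ell$, $cw\le C\ell$, and $cR\le\frac32Q$. The terms $\ell$ telescope:

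$$\sum_{i=s}^{t-1}\ell_i=\log\frac{m_t}{m_s}-\sum_{i=s}^{t-1}\log(1-c_i).\tag{18}$$

## B Convex Losses: Proof of Theorem 2

Normalize $x_*=0$ and $f_*=0$. In this appendix, $C$ may depend on $\alpha\in(0,1/4]$. Fix $T\ge2$ and let $M^2=C_0\log T$, where $C_0=C_0(\alpha)$ is large. Set

$$\kappa_t=G\sqrt{c_t},\qquad\mu_t=M^3\kappa_t,\qquad\omega_t=A\mu_t^p.$$

Let $t_0\ge1$ be the first index with $c_t\le M^{-2}$ and $\mu_t\le\mu_0$. Then $t_0=O(\log^3T)$. We may assume $t_0\le T$, since otherwise $T$ is bounded and Theorem 1 suffices. For $t\ge t_0$, (8) gives

$$\kappa\|x\|\le M^{-3}(f(x)+\omega)\qquad\text{for all }x.\tag{19}$$

### B.1 The Cross Term

Let $N=\sqrt{\|P\|^2+m^2}=\sqrt2R$ and $z=N-m$, so that $0\le z\le\|P\|\le z+m$. Define

$$u=\frac{\langle P,X\rangle+\alpha z^2/2}{m},\qquad\Psi=u+\sqrt{u^2+M^2\|X\|^2}\ge0.$$

As a function of $(P,m)$, the quantity $z^2/2=\|P\|^2/2-m(N-m)$ is homogeneous of degree two and nonincreasing in $m$. Its gradient in $P$ is $(z/N)P$, and its Hessian in $P$ is at most $I$. Therefore $u_{t+1}\le\tilde u+\xi+\zeta$, where

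$$\tilde u=e^{-\ell}u,\qquad\xi=\frac{\langle S,\bar Y\rangle}{\tilde m},\qquad\zeta=\frac{c\|P+S\|^2+\|S\|^2}{\tilde m},\qquad\bar Y=X+\frac{\alpha z}NP=\frac{mX+zY}{N}.$$

Let $\Gamma=\sqrt{\tilde u^2+M^2\|X\|^2}$ and $\chi=1+\tilde u/\Gamma\in[0,2]$. If $\Gamma=0$, then $X=0$, $z=0$, and $\xi=0$. In that case we set $\chi=1$ and omit the terms in $\xi$.

The function $\Psi$ is nondecreasing and 2-Lipschitz in $u$, and $M$-Lipschitz in $X$. Concavity of the square root and (17) give

$$\mathbb E_t\Psi_{t+1}\le\tilde u+\Gamma+\chi\mathbb E_t\xi+\frac{\mathbb E_t\xi^2}{2\Gamma}+CMQ.$$

To bound the variance term, note that

$$\tilde m\tilde u\ge\alpha z^2/2-(z+m)\|X\|.\tag{20}$$

With $z\|X\|\le\alpha z^2/4+\|X\|^2/\alpha$, this implies $\alpha^2z^2\le4\|X\|^2+2\tilde m\Gamma$. Since $\|\bar Y\|\le\|X\|+\alpha z$,

$$\frac{\mathbb E_t\xi^2}{2\Gamma}\le\frac{cw^2(\|X\|^2+\alpha^2z^2)}{\Gamma}\le10\ell\|X\|+2Q.$$

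Next, $\tilde u+\Gamma\le\Psi+M\ell\|X\|$. For $u\ge0$, this follows from $\tilde u\le u$. For $u<0$, it follows because $|u|\,\partial_u\Psi\le M\|X\|$ on the negative axis. Also,

$$c(\tilde u+\Gamma)\le c(2|\tilde u|+M\|X\|)\le CM\ell\|X\|+2Q.$$

Combining these bounds gives

$$\mathbb E_t\Psi_{t+1}\le(1-c)\Psi+\chi\mathbb E_t\xi+CM(\ell\|X\|+Q).\tag{21}$$

### B.2 The Drift

Convexity gives $\langle\bar D,Y\rangle\ge f(Y)$ and

$$f(Y)\ge f(X)+\alpha\,\frac{f(X)-f(X^-)}k=f(X)+\alpha\big(\langle\bar D,P\rangle-\sigma\big).$$

Hence $\langle\bar D,X\rangle\ge f(X)-\alpha\sigma$. Let $\mathcal G=2c\chi zf(Y)/\tilde m\ge0$. Since $\eta/N=c/(\sqrt2\kappa)$ and $\alpha\le1/4$,

$$\frac{\kappa\chi\,\mathbb E_t\xi}{\sqrt2\alpha}=-\frac{c\chi}{2\alpha\tilde m}\big(m\langle\bar D,X\rangle+z\langle\bar D,Y\rangle\big)\le c\sigma-2c\chi e^{-\ell}f(X)-\mathcal G.$$

From $\tilde u\ge-\sqrt2w\|X\|$, we get $\min\{\chi,1\}\ge1-\sqrt2w/M\ge\frac34-2w^2/M^2$. Also $\chi e^{-\ell}\ge\min\{\chi,1\}-\ell$. By (17) and $c\le M^{-2}$, it follows that $c\chi e^{-\ell}\ge\frac34c-5\ell/M^2$. Thus

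$$\frac{\kappa\chi\,\mathbb E_t\xi}{\sqrt2\alpha}\le c\sigma-\tfrac32cf(X)+\frac{10\ell}{M^2}f(X)-\mathcal G.\tag{22}$$

### B.3 Decay of the Memory

Let $q=cz^2/\tilde m$. From $R^2=(m+z)^2/2\le\frac23m^2+2z^2$,

$$Q\le\tfrac23cm+2q,\qquad\tilde m-m=\frac{cR^2}{\tilde m+m}\le\frac{cm}3+2q.\tag{23}$$

Therefore $m_{t+1}\le(1-\frac23c)m+2q$. We have $\kappa_{t+1}=\kappa/\sqrt{1+c}$, and $c\le M^{-2}$ is small. Since $\frac23+\frac12>\frac98$,

$$\kappa_{t+1}m_{t+1}\le\big(1-\tfrac98c\big)\kappa m+2\kappa q.\tag{24}$$

We claim that

$$\kappa q\le CM^{-3}\big(\mathcal G+\ell f(X)+\ell\omega\big).\tag{25}$$

Note that $cz/\tilde m\le C\ell$. If $\alpha z\le2\|X\|$, then $q\le C\ell\|X\|$, and (19) proves the claim. Otherwise $\|Y\|\ge\alpha z/2$, and (20) gives $\tilde u\ge-\|X\|$, so $\chi\ge1/2$. Applying (19) at $Y$ gives $\kappa q\le CM^{-3}(cz/\tilde m)(f(Y)+\omega)$, which again proves (25).

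### B.4 Contraction

By (14), (15), and $k\ge c$,

$$\mathbb E_tE_{t+1}\le(1-c)E+cf(X)+C\kappa Q-c\sigma.\tag{26}$$

Define

$$V=E+\frac{\kappa\Psi}{\sqrt2\alpha}+C_1M\kappa m.$$

Add (26), (21), and (24) with these weights, using $\kappa_{t+1}\le\kappa$, and substitute (22) and (23). The terms in $\sigma$ cancel. For $C_1=C_1(\alpha)$ large, the surplus $-\frac18C_1Mc\kappa m$ from (24) absorbs all other multiples of $Mc\kappa m$. This leaves

$$\mathbb E_tV_{t+1}\le(1-c)V+\frac{10\ell}{M^2}f(X)-\mathcal G+CM\kappa(\ell\|X\|+q).$$

Apply (19) and (25). For $C_0$ large, the total coefficient of $\mathcal G$ is negative. Since $f(X)\le V$,

$$\mathbb E_tV_{t+1}\le(1-c)V+CM^{-2}\ell\,(V+\omega).$$

Let $\tau_t=t+t_1-1$, so that $(1-c_t)\tau_{t+1}=\tau_t$. Because $p\le2$, we have $\tau_{t+1}\omega_t\le\Omega:=\tau_{T+1}\omega_T$ for $t\le T$. Hence

$$(\tau_tV_t+\Omega)\exp\Big(-CM^{-2}\sum_{i=t_0}^{t-1}\ell_i\Big),\qquad t_0\le t\le T,$$

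is a supermartingale. On $\mathcal B=\{m_T\le T^3m_1\}$, identity (18) gives $\sum_{i=1}^{T-1}\ell_i\le4\log T$. Therefore

$$\mathbb E[f(X_T)\mathbf 1_{\mathcal B}]\le C\omega_T+C\tau_{t_0}\mathbb EV_{t_0}/T.$$

It remains to bound two remainders. Theorem 1 and (13) give $\mathbb ER_t^2=O(t)$. Summing (2) in $L^2$ gives $\mathbb E\|X_t\|^2=O(t)$, and (17) gives $\mathbb E[\|P_t\|^2/m_t^2]=O(t)$. Since $|u|\le(\|P\|/m)(\|X\|+\|P\|)$, we obtain $\mathbb EV_{t_0}=O(M+\sqrt{t_0})$. Thus $\tau_{t_0}\mathbb EV_{t_0}=O(\log^5T)$.

Finally, $\Pr(\mathcal B^c)=O(T^{-5})$ by Markov's inequality. Cauchy–Schwarz and $\mathbb EH_T^2\le H_1^2$ give $\mathbb E[f(X_T)\mathbf 1_{\mathcal B^c}]=O(T^{-2})$. □

## C Nonconvex Losses

### C.1 Progress in One Window

A *window* consists of steps $s,\ldots,s+2n-1$ of ORA+ in setting (N), where $n\ge2$ and

$$\frac1{4n}\le c_t\le\frac1{2n}\qquad(s-1\le t<s+2n).$$

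In Algorithm 1, $c_{s-1}$ is read as the window's own weight, and $E_{s+2n}$ is taken before the next reset. Let $\mathcal A$ be the event that $[X_t^-,X_t]\subseteq U$ at every step of the window.

**Lemma 1** (Contraction of the energy). *There is an absolute constant $\theta\in(0,1)$ with the following property. Let a $\Lambda$-Lipschitz field satisfy (10), with $\Lambda\ge1$ and $b\ge f_*$. If*

$$\mu\ge\frac{CGL_s^{3/2}}{\sqrt n},\qquad L_s=1+\log_+\frac{H_s\sqrt n}{Gm_s},$$

*then $\ \mathbb E_s[H_{s+2n}\mathbf 1_{\mathcal A}]\le H_s-\frac\theta\Lambda(E_s-b)$.*

*Proof.* Condition on the state at step $s$. By Theorem 1, we may assume $g:=(E_s-b)/2>0$. Set

$$h=g/\Lambda,\qquad\rho=h/\mu,\qquad M=(\mu\sqrt n/G)^{1/3}\ge1,\qquad s'=s+n,\qquad\delta=E_s-\mathbb EE_{s+2n}\ge0.$$

**Normalizing the field.** Extend $v$ to $\mathbb R^d$ with the same Lipschitz constant, by Kirszbraun's theorem. Let $\hat v$ be the projection of $\mu v/g$ onto the unit ball. It is $1/\rho$-Lipschitz. At each point, $\hat v=\omega\mu v/g$ with $\omega\in(0,1]$, and $\|\hat v\|=1$ if $\omega<1$. On $U$, (10) therefore gives

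$$\langle\nabla f,\hat v\rangle\ge\mu\min\Big\{1,\frac{f-b}g\Big\}\ge\mu-\frac{(E_s-h-f)_+}{\rho}.\tag{27}$$

The second inequality uses $b+g\le E_s-h$ and $\mu/g\le1/\rho$.

**Bounding the memory.** Any product of at most $n$ factors $1-c_t$ from the window is at least $1/2$. Hence $\tilde m_t\le2m_{s'}$ for $s\le t<s'$. Moreover,

$$\sum_{t=s}^{s'-1}c_tR_t^2\le4m_{s'}^2,\qquad\sum_{t=s}^{s'-1}\ell_t\le\log\frac{2m_{s'}}{m_s},\qquad\sum_{t=s}^{s'-1}Q_t\le4m_{s'}.\tag{28}$$

The first bound unrolls (4), and the second follows from (18). The third uses $Q_t\le2(\tilde m_t-m_t)=2(m_{t+1}-m_t+c_t\tilde m_t)$.

In the second half of the window, $m_t\ge m_{s'}/2$. Summing (6) over that half and using (13) gives

$$\mathbb Em_{s'}\le\frac{C\sqrt n\,\delta}G=\frac{CM^3\rho\,\delta}{h}.\tag{29}$$

Let $\tau$ be the first $t\ge s$ at which $t=s'$, or $E_t<E_s-h$, or $[X_t^-,X_t]\not\subseteq U$. We bound the probabilities of the first two outcomes.

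**Reaching the midpoint.** Let $u_t=\langle P_t,\hat v(X_t)\rangle/m_t$. Then $u_{t+1}=\tilde u+\xi+\zeta$, where

$$\tilde u=e^{-\ell}u,\qquad\xi=\frac{\langle S,\hat v(X)\rangle}{\tilde m},\qquad|\zeta|\le\frac{c\|P+S\|^2}{\rho\tilde m}.$$

For $t<\tau$, inequalities (27), (13), and (14) give

$$\langle\bar D,\hat v(X)\rangle\ge\mu-\frac{\mathbb E_t\big[E-f(Y)+G\|Y-X\|\big]}{\rho}\ge\mu-\frac{3WR}\rho.$$

Together with (17), this yields

$$\mathbb E_t\xi\le-\frac{\sqrt c\,w\mu}G+\frac{CQ}\rho,\qquad\mathbb E_t\xi^2\le2\ell,\qquad\mathbb E_t|\zeta|\le\frac{4Q}\rho,\qquad|\tilde u|\le\sqrt2w.$$

Let $\psi(u)=\arctan(u/M)$. Then $0<\psi'\le1/M$, $|\psi''|\le1$, and $|u\psi'(u)|\le1/2$. The last bound gives $\psi(\tilde u)\le\psi(u)+\ell/2$. By Taylor's theorem,

$$\mathbb E_t\psi(u_{t+1})\le\psi(u)-\psi'(\tilde u)\frac{\sqrt c\,w\mu}G+\frac32\ell+\frac{CQ}{M\rho}.$$

If $w\le M$, then $\psi'(\tilde u)\ge1/(3M)$ and $\sqrt c\,w\ge1/(3\sqrt n)$, so the subtracted term is at least $M^2/(9n)$. If $w>M$, then $\ell\ge cw^2/2\ge M^2/(8n)$. In both cases,

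$$\mathbb E_t\psi(u_{t+1})\le\psi(u)-\frac{M^2}{9n}+\frac52\ell+\frac{CQ}{M\rho}.$$

Sum up to $\tau$, and use $|\psi|\le\pi/2$ and (28):

$$\frac{M^2}9\Pr(\tau=s')\le\pi+\frac52\,\mathbb E\log\frac{2m_{s'}}{m_s}+\frac{C\,\mathbb Em_{s'}}{M\rho}.$$

Since $M\rho\le H_s\sqrt n/G$, we have $\log(2m_{s'}/m_s)\le L_s+m_{s'}/(M\rho)$. By (29) and the hypothesis on $\mu$,

$$\Pr(\tau=s')\le\frac{CL_s}{M^2}+\frac{C\delta}h\le\frac14+\frac{C\delta}h.\tag{30}$$

**A drop in energy.** Write the Doob decomposition $E_t=E_s+Z_t-F_t$. Here $Z$ is a martingale and $F$ is nondecreasing, with $\mathbb EF_{s'}\le\delta$. By (16) and (28), the predictable variation satisfies $\langle Z\rangle_{s'}\le CG^2m_{s'}^2/n$. Hence $\mathbb E\langle Z\rangle_{s'}^{1/2}\le C\delta$ by (29).

Stop $Z$ just before its predictable variation exceeds $h^2$, and apply Kolmogorov's inequality:

$$\Pr\Big(\max_{t\le s'}|Z_t|\ge\frac h2\Big)\le\frac{4\,\mathbb E\min\{\langle Z\rangle_{s'},h^2\}}{h^2}+\Pr\big(\langle Z\rangle_{s'}>h^2\big)\le\frac{5\,\mathbb E\langle Z\rangle_{s'}^{1/2}}h.$$

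With Markov's inequality for $F_{s'}$, this gives

$$\Pr(E_\tau<E_s-h)\le C\delta/h.\tag{31}$$

**Completing the proof.** Fix a small absolute constant $\theta_0\le1/2$. If $\delta\ge\theta_0h$, then $\mathbb E[H_{s+2n}\mathbf 1_{\mathcal A}]\le H_s-\theta_0h$ directly.

Otherwise, by (30) and (31), the event $\mathcal C=\{\tau<s',\ E_\tau\ge E_s-h\}$ has probability at least $1/2$. On $\mathcal C$, the event $\mathcal A$ fails and $H_\tau\ge H_s-h\ge h$. Optional stopping gives

$$\mathbb E[H_{s+2n}\mathbf 1_{\mathcal A}]\le\mathbb E[H_\tau\mathbf 1_{\mathcal C^c}]\le H_s-h/2.$$

Since $h=(E_s-b)/(2\Lambda)$, the lemma holds with $\theta=\theta_0/2$. □

### C.2 Proof of Theorem 3

Let $\vartheta=\theta/\Lambda$ and require $a\ge4/\vartheta$. Starting from $s_0=\lceil\sqrt T\rceil$, set

$$x_i=s_i-1+4a,\qquad n_i=\lfloor x_i/(2a)\rfloor,\qquad s_{i+1}=s_i+2n_i.$$

These intervals are windows, because $n_i\ge2$ and $2n_i\le x_i/a\le x_{i+1}/a\le2n_i+2+2n_i/a\le4n_i$. Also $x_{i+1}\le(1+1/a)x_i$. Let $I$ be the last index with $s_I\le T$, so that $x_I\ge T/2$.

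For $s\le T$, we have $m_s\ge m_1\prod_{t<s}(1-c_t)\ge m_1T^{-2a}$. For large $T$, it follows that $L_s\le Ca\log T$ whenever $H_s\le T^2H_1$. On that event, Lemma 1 applies in window $i$ with

$$\mu^{(i)}=Ca^2G\log^{3/2}T/\sqrt{x_i}\le\mu_0$$

and level $b+2A(\mu^{(i)})^p$. On the complement we use Theorem 1, which also gives $\mathbb E[H_s\mathbf 1\{H_s>T^2H_1\}]\le H_1/T^2$.

Let $y_i$ be the expectation of $H_{s_i}$ restricted to the event that the path stayed in $U$ in windows $0,\ldots,i-1$. Then

$$y_{i+1}\le(1-\vartheta)y_i+\vartheta\big(b-f_*+2A(\mu^{(i)})^p+H_1/T^2\big).$$

We have $1-\vartheta\le(1+1/a)^{-4}$, $(1-\vartheta)(1+1/a)\le1-3\vartheta/4$, and $(\mu^{(i)})^p\le(1+1/a)^{I-i}(\mu^{(I)})^p$. Unrolling gives

$$y_I\le H_1(x_0/x_I)^4+b-f_*+CA(\mu^{(I)})^p+H_1/T^2.$$

For $T\ge a^2$, the first term is at most $CH_1/T^2$. Finally, $\mathcal E_T\le y_I$ by (14) and Theorem 1. □

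### C.3 Proof of Theorem 4

By (13) and (14), the reset at step $s$ raises the energy by at most $1.6\,Gr/s^5$. These increments sum to less than $2Gr$, and those with $s\ge\sqrt T$ sum to at most $C\Delta/T^2$. Theorem 1 and Minkowski's inequality give $\mathbb EH_t^2\le4\Delta^2$ for all $t$. In particular, (12) holds for $T$ below any fixed absolute constant.

Round $j$ has $j2^{j+1}$ steps. For large $T$, the last round $j$ completed before step $T$ therefore starts after $\sqrt T$ and satisfies $2^j\ge T/(C\log T)$.

Fix $\Lambda\ge1$, and let $\mu=CGL^{5/2}\sqrt{\Lambda/T}$, $\vartheta=\theta/\Lambda$, and $N=2\log T/\vartheta$. If $2^{j-1}<N$, then $T\le C\Lambda\log^2T$, so $\mu\ge G$. In that case (10) forces $b_\Lambda(\mu)\ge\sup_Uf$, and the claim is immediate.

Otherwise, choose $i\ge1$ with $N\le2^{j-i}<2N$. Round $j$ contains at least $N$ consecutive windows with $n=2^i\ge T/(C\Lambda\log^2T)$. In each of them, $L_s\le CL$ whenever $H_s\le T^2\Delta$. Lemma 1 then applies with this $\mu$ and any $b>b_\Lambda(\mu)$. As in Appendix C.2, the restricted expectations at the starts $s_l$ of these windows satisfy

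$$y_{l+1}\le(1-\vartheta)y_l+\vartheta\big(b-f_*+4\Delta/T^2\big)+1.6\,Gr/s_{l+1}^5.$$

Since $(1-\vartheta)^N\le T^{-2}$, the last of them is at most $b-f_*+C\Delta/T^2$. By Theorem 1, the remaining steps up to $T$ add only their reset increments. Letting $b\downarrow b_\Lambda(\mu)$ and minimizing over $\Lambda$ proves (12). □

### C.4 Proof of Corollary 1

On $U$, let $J^+=J^\top(JJ^\top)^{-1}$ and $v=J^+(\Phi-y_*)$. Then

$$\|v\|\le\frac{\|\Phi-y_*\|}\gamma\le\frac\varrho\gamma,\qquad\langle\nabla f,v\rangle=\langle\nabla\phi(\Phi),\Phi-y_*\rangle\ge f-f_*.$$

We check that $v$ is $\Lambda$-Lipschitz. Take $x,\tilde x\in U$ at distance $\varepsilon$, with Jacobians $J,\tilde J$. If $\varepsilon\ge2\varrho/\gamma$, then $\|v(x)-v(\tilde x)\|\le\varepsilon$. Otherwise, write

$$v(x)-v(\tilde x)=J^+\big(\Phi(x)-\Phi(\tilde x)\big)+(J^+-\tilde J^+)\big(\Phi(\tilde x)-y_*\big).$$

Because $J^+J$ is an orthogonal projection, the first term has norm at most $\varepsilon+B\varepsilon^2/(2\gamma)\le(1+B\varrho/\gamma^2)\varepsilon$. The identity

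$$J^+-\tilde J^+=J^+(\tilde J-J)\tilde J^+-(I-J^+J)(\tilde J-J)^\top(\tilde J\tilde J^\top)^{-1}$$

bounds the second term by $2B\varrho\varepsilon/\gamma^2$.

Thus $b_\Lambda(\mu)\le f_*+\mu\varrho/\gamma$. Strong convexity adds $\frac\lambda2\|\Phi-y_*\|^2$ to the lower bound on $\langle\nabla f,v\rangle$, which gives $b_\Lambda(\mu)\le f_*+\mu^2/(2\lambda\gamma^2)$.

Finally, $H_t$ plus the bounds on all future reset increments is a nonnegative supermartingale with initial value at most $2\Delta$. By the maximal inequality and (14), the whole path stays in $U$ with probability at least $0.95$. Theorem 4 and Markov's inequality at level $20\,\mathcal E_T$ complete the proof. □
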